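# Minimax Imitation Learning with a Rough Value-Based Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning with a value-based prior, an apprentice has demonstrations from a mentor and an imperfect model of the task. We determine how much such a model is worth. Suppose the mentor belongs to a known class of $N$ policies, and the model predicts the cost of mistakes up to an unknown scale, a known factor $\lambda$, and an additive error $\epsilon$ per episode. We describe an algorithm that uses $m$ demonstrations and no other access to the environment, and has expected regret $O(\epsilon\sqrt{\lambda\log N/m})$ to the mentor. The error of the model thus multiplies the error of behavior cloning, however large the rewards are. More generally, every family of candidate costs that vanish on a common default policy has a combinatorial dimension $k$, and its minimax expected regret is $\Theta(\epsilon\min\{1,\sqrt{\lambda k\log N/m}\})$. The lower bound assumes $\lambda\ge2$ and $N\ge(50m)^4$. In this regime, we also show that knowing only the model's optimal actions can be much worse than knowing its values, and that memoryless apprentices are suboptimal when transitions are unknown.

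## 1 Introduction

An agent can learn how to behave by copying a mentor, or by planning in a model of its task. Copying eventually matches the mentor, but it can be slow: the apprentice must learn from data even how often to make mistakes that anyone could see are disastrous. Planning needs no demonstrations, but it never improves on the model. If the model is wrong by $\epsilon$, the apprentice may lose $\epsilon$ in every episode.

Syed and Schapire [12] proposed to combine the two. Their apprentice has a *modeling MDP*, and believes *a priori* that the mentor's policy has high value in it. In their maze experiments this *value-based prior* reduced the need for demonstrations, and it compared favorably with a prior centered on the model's optimal actions. Their theory concerned convergence of an optimization procedure. It left open how many demonstrations a model can save, and whether its values are really more useful than its optimal policy.

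In this paper we answer both questions. We judge the apprentice by its *regret*, the amount by which its value in the true environment falls short of the mentor's. We treat the prior as side information that the apprentice may use in any way.

Dialog management, the application that motivated [12], shows what to hope for. A designer knows that hanging up on a caller is much worse than asking a redundant question, though perhaps not whether it is ten or twenty times worse. The designer may have no idea which of two reasonable questions is better. We would like the apprentice's statistical errors to be charged only at the small stakes of that last decision.

We show that this is possible. Suppose the mentor lies in a known class of $N$ policies, the horizon is $H$, and there are $m$ demonstrations. Call the loss in model value caused by an action its *gap*. Suppose the gaps describe the true costs up to a factor of two and an additive error $\epsilon$, as made precise in Section 3. The minimax expected regret is then as follows, up to absolute constants.

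| What the apprentice knows | Regret |
|---|---|
| No model; returns have range $R$ | $R\min\{1,\sqrt{\log N/m}\}$ |
| The model's optimal actions; returns have range $R\ge2\epsilon$ | $\min\{\epsilon,\sqrt{\epsilon R\log N/m}\}$ |
| The gaps, up to an unknown monotone transformation | $\epsilon\min\{1,\sqrt{\log(2H)\log N/m}\}$ |
| The gaps | $\epsilon\min\{1,\sqrt{\log N/m}\}$ |

The upper bounds hold for every $N\ge2$, and the lower bounds for $N\ge(50m)^4$. For a target regret well below $\epsilon$, the model's optimal actions divide the required number of demonstrations by $R/\epsilon$. Its values divide that number by $(R/\epsilon)^2$. Merely ranking mistakes by severity is almost as good as knowing their costs. The last two rows are cases of one theorem, which expresses the regret of any prior of this kind through a single dimension.

After reviewing related work, we define rough priors and their dimension. We then present the algorithm and its analysis, including a faster rate for deterministic mentors. Finally, we prove the lower bounds and compare with other kinds of apprentice.

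## 2 Related Work

Rajaraman *et al* [11] studied minimax rates for tabular imitation. For general classes, Foster *et al* [3] showed that maximum likelihood cloning has regret $O(R\sqrt{\log N/m})$, and $O(R\log N/m)$ for deterministic mentors, with refinements that depend on the mentor's variance. We build on their use of the Hellinger distance between trajectory laws. Our bounds replace $R$ by the error of the model, without assuming that the mentor is good or has low variance.

The Dirichlet baseline in [12] comes from Price and Boutilier [9]. Approximate $Q$ values [5] and demonstrations [13] are known to speed up reinforcement learning, where the learner can experiment in the environment. Viano *et al* [14] study imitation based on a class of value functions. Products of two errors are familiar from doubly robust estimation [2], which uses observed rewards. Our apprentice neither experiments nor observes rewards.

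Our algorithm sometimes switches permanently to a default policy. Wendl *et al* [15] use such a switch to respect a given cost budget. Prinster *et al* [10] calibrate departures from a safe policy by conformal methods. Goel *et al* [4] stop an imitator when candidate policies disagree, and analyze this by exchangeability. Our contribution is a rule that matches the mentor's unknown expected cost, for a whole family of costs at once, while switching rarely enough to be minimax optimal.

Our dimension adapts known notions to trajectories. For binary functions it is the star number of Hanneke and Yang [6], centered at zero. For quadratic forms it is, up to an offset of one, the connectivity parameter of strength one of Basu *et al* [1]. We also use the classical leave-one-out argument [7], the halving algorithm [8], and the second-moment method for lower bounds.

## 3 Problem Formulation

The true environment is an MDP with finite state and action sets, horizon $H$, and unknown rewards and transitions. Time is part of the state. A trajectory $x$ is a sequence of $H$ state-action pairs. For a function $F$ on pairs, $F(x)$ denotes its sum along $x$. We use the same notation for parts of trajectories and lists of such parts. Policies may be randomized and history-dependent, and $J(\pi)$ is the true value of $\pi$.

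The apprentice receives $m\ge2$ independent trajectories, without rewards, from a mentor $\pi^E$. The mentor need not be optimal. It belongs to a known class $\Pi$ of at most $N$ policies, where $N\ge2$. The regret of a policy $\tilde\pi$ is $J(\pi^E)-J(\tilde\pi)$.

### 3.1 Rough priors

Let $Q$ and $V$ be the optimal value functions of a modeling MDP, and let $g(s,a)=V(s)-Q(s,a)$ be its gaps. In that MDP, the value of a policy is a constant minus its expected total gap. So the prior of [12] expresses the belief that $g$ is a cost the mentor tends to avoid.

We allow more general beliefs. A *prior* consists of:

- an alphabet $\Sigma$ with a distinguished letter $0$;
- a family $\mathcal C$ of functions $c:\Sigma\to[0,\infty)$ with $c(0)=0$, which contains a nonzero function and is closed under multiplication by nonnegative scalars;
- a label $\phi(s,a)\in\Sigma$ for each pair, and a *default policy* $\pi^0$ with $\phi(s,\pi^0(s))=0$ for all $s$.

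We abbreviate $c(\phi(s,a))$ to $c(s,a)$. The *value-based prior* has $\Sigma=[0,\infty)$, $\phi=g$, and $\pi^0$ optimal in the model, and $\mathcal C$ consists of the nonnegative multiples of the identity. The *ordinal prior* is the same, except that $\mathcal C$ contains all nondecreasing functions that vanish at $0$.

**Definition 3.1.** Let $\lambda\ge1$ be an integer. A prior is *$(\lambda,\epsilon)$-accurate* if there are $c\in\mathcal C$, nonnegative functions $f,e$ on pairs, and a constant $J_0$ such that:

- (A1) $J(\pi)=J_0-E_\pi[f(x)+e(x)]$ for every policy $\pi$;
- (A2) $c\le f\le\lambda c$ at every pair;
- (A3) from every state, every policy has expected remaining sum of $e$ at most $\epsilon$.

Thus $f$ is the part of the true cost that the prior roughly describes, and $e$ is the rest. Since $f$ vanishes on default actions, $\pi^0$ is $\epsilon$-optimal. The apprentice knows the prior and $\lambda$. It does not know $c$, $f$ or $e$.

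Here are three ways to satisfy the definition. Let $g^*$ denote the true gaps, so that $J(\pi)=\max_{\pi'}J(\pi')-E_\pi g^*(x)$.

1. Suppose the Bellman residual $b(s,a)=r(s,a)+E[V(s')\mid s,a]-Q(s,a)$, computed with the true reward $r$ and the true transitions, satisfies $|b|\le\eta$. By telescoping, the value-based prior is $(1,2H\eta)$-accurate, with $f=g$ and $e=\eta-b$. This covers small errors in both rewards and transitions.
2. Suppose $c-\eta\le g^*\le\lambda c+\eta$ for some $c\in\mathcal C$. Let $f$ be the point of $[c,\lambda c]$ nearest to $g^*$, and let $e=g^*-f+\eta$. The prior is $(\lambda,2H\eta)$-accurate, although its absolute errors may be huge.
3. Suppose returns have range $R$, meaning that the returns from each state lie in an interval of length $R$. Then every prior is $(1,R)$-accurate, with $f=0$ and $e=g^*$.

### 3.2 The dimension of a prior

A *word* is a sequence of at most $H$ letters. Its cost is the sum of the costs of its letters.

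**Definition 3.2.** A list of words $z_1,\dots,z_n$ is *irredundant* if for each $i$ there is a $c_i\in\mathcal C$ with
$$c_i(z_i)>\sum_{j\ne i}c_i(z_j).$$
The *dimension* $k=k(\mathcal C,H)$ is the supremum of the lengths of irredundant lists.

**Proposition 3.3.** *If $\mathcal C$ spans a space of dimension $d$, then $1\le k\le d$. In particular, the value-based prior has $k=1$. The ordinal prior has $k=1+\lfloor\log_2H\rfloor$.*

*Proof.* A single word of positive cost is irredundant. For any irredundant list, the matrix $(c_i(z_j))_{ij}$ is strictly diagonally dominant and hence nonsingular, while its rank is at most $d$.

On finitely many letters, an ordinal cost is a nonnegative combination of thresholds $\mathbf 1[\,\cdot\ge u]$ with $u>0$. So each $c_i$ may be replaced by a threshold $u_i$. Order the list so that $u_1\ge u_2\ge\cdots$, and let $n_i$ count the letters of $z_i$ that are at least $u_i$. Then $n_i>\sum_{j<i}n_j$, so $H\ge n_i\ge2^{i-1}$. The bound is attained by letting $z_i$ consist of $2^{i-1}$ copies of the letter $1/i$. $\square$

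## 4 Algorithm and Analysis

Our algorithm starts with a *clone* $\hat\pi$, obtained by any supervised method, and occasionally interrupts it by switching to $\pi^0$. We want the interruptions to remove enough cost that the apprentice pays no more $f$ than the mentor does. Each interruption may cost $\epsilon$, so we also want them to be rare.

The difficulty is that the mentor's cost may be heavy-tailed, and the clone's errors may fall on the most expensive actions. We handle this with a sequence of budgets, each built from the parts of demonstrations that the earlier budgets could not pay for. Section 4.1 describes the procedure and Section 4.2 analyzes it. Sections 4.3 and 4.4 give two variants.

### 4.1 Switching procedure

A list of words $Z$ *covers* a word $y$ if
$$\lambda\,c(y)\le c(Z)\qquad\text{for all }c\in\mathcal C.$$
The empty word is always covered, and so is every prefix of a covered word.

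Given lists $Z_0,Z_1,\dots$, we cut a trajectory $x$ into pieces. Let $x^{(0)}=x$. The *piece* $y^{(j)}$ is the longest prefix of $x^{(j)}$ covered by $Z_j$. The *remainder* $x^{(j+1)}$ is what is left of $x^{(j)}$ after removing that piece. Pieces and remainders may be empty.

---

**Algorithm 1** Follow the clone within budgets set by the mentor.

**Input:** a clone $\hat\pi$, an error bound $\rho>0$, and fresh demonstrations.

1. Let $\ell\ge0$ be the largest integer with $3\sqrt\rho\,(2^\ell-1)\le1$. Set $w_j=3\sqrt\rho\,2^j$ for $j<\ell$, and $w_\ell=1-\sum_{j<\ell}w_j$.
2. For $j=0,\dots,\ell-1$, take $4^j$ unused demonstrations and let $Z_j$ be the list of their remainders $x^{(j)}$.
3. Return the following policy $\tilde\pi$. At the start of an episode, draw $L$ with $\Pr[L=j]=w_j$. Let $\hat\pi$ propose actions, and execute them as long as they fall in pieces $0,\dots,L-1$. At the first proposal that does not, discard it and follow $\pi^0$ to the end.

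---

The piece containing a proposal depends only on the trajectory up to that proposal, so Step 3 can be carried out online. Cutting a trajectory takes at most $H+\ell$ coverage tests. For the value-based prior, a test compares two sums of gaps. For the ordinal prior, it compares two counts at each of at most $H$ thresholds.

The number of fresh demonstrations used is
$$\sum_{j<\ell}4^j\le(2^\ell-1)^2\le\frac1{9\rho}.$$
The algorithm does not need $\epsilon$, $k$, or a parameter trading off the prior against the data.

### 4.2 Analysis

Let $P$ and $\hat P$ be the trajectory laws of the mentor and the clone, with expectations $E$ and $\hat E$. Define their Hellinger distance $h$ by
$$h^2=\sum_x\Big(\sqrt{\hat P(x)}-\sqrt{P(x)}\Big)^2.$$
Their total variation distance is at most $h$. We write $\mathbb E$ for expectation over the demonstrations.

**Lemma 4.1.**

*(a) For any function $F$ of the trajectory, $\hat EF-EF\le h\big(\sqrt{\hat EF^2}+\sqrt{EF^2}\big)$.*

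*(b) If $0\le F\le B$, then $\hat EF-EF\le2h\sqrt{B\,EF}+h^2B$.*

*(c) Let $F\ge0$ be a function on pairs whose expected remaining sum is at most $B$ from every state under every policy. Then $E_\pi F(x)^2\le2B\,E_\pi F(x)$ for every $\pi$.*

*Proof.* Put $D=\sqrt{\hat P}-\sqrt P$. Then $\hat P-P=D(\sqrt{\hat P}+\sqrt P)=2D\sqrt P+D^2$. Applying Cauchy–Schwarz to these two expressions gives (a) and (b). For (c), let $F_t=F(s_t,a_t)$. Use $F(x)^2\le2\sum_tF_t\sum_{t'\ge t}F_{t'}$, and condition the $t$-th term on the history through $a_t$. $\square$

**Lemma 4.2.** *If $y,z_1,\dots,z_n$ are independent and identically distributed words, then $(z_1,\dots,z_n)$ fails to cover $y$ with probability at most $4\lambda k/n$.*

*Proof.* First take $\lambda=1$. Among the $n+1$ words, those not covered by all the others together form an irredundant list. There are at most $k$ of them, so by symmetry the failure probability is at most $k/(n+1)$.

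In general, form $2\lambda$ disjoint groups of $\lfloor n/(2\lambda)\rfloor$ words. By the first case, each group $G$ violates the condition "$c(y)\le c(G)$ for all $c$" with probability at most $2\lambda k/n$. If $y$ is not covered, more than $\lambda$ groups violate it. Markov's inequality completes the proof. $\square$

**Theorem 4.3.** *Suppose $\hat\pi$ is independent of the fresh demonstrations and $\mathbb Eh^2\le\rho$. Then Algorithm 1 has the following properties.*

*(a) For every $f$ that satisfies (A2) for some $c\in\mathcal C$, we have $\mathbb E\,E_{\tilde\pi}f(x)\le Ef(x)$.*

*(b) The probability of switching, averaged over the demonstrations, is at most $49\sqrt{\lambda k\rho}$.*

*Proof.* (a) Let $u_j=Ef(x^{(j)})$, which depends only on $Z_0,\dots,Z_{j-1}$. Since $f$ vanishes on default actions,
$$E_{\tilde\pi}f(x)-Ef(x)=\sum_{L=0}^{\ell}w_L\Big[\sum_{j<L}\big(\hat Ef(y^{(j)})-Ef(y^{(j)})\big)-u_L\Big].\tag{1}$$
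On every trajectory,
$$f(y^{(j)})\le\lambda c(y^{(j)})\le c(Z_j)\le f(Z_j).$$
Also $Ef(y^{(j)})\le u_j$. By Lemma 4.1(b), the $j$-th difference in (1) is at most
$$D_j=2h\sqrt{f(Z_j)\,u_j}+h^2f(Z_j).$$
As $D_j\ge0$, expression (1) is at most $\sum_{j<\ell}(D_j-w_ju_j)$.

Condition on $Z_0,\dots,Z_{j-1}$. Then $f(Z_j)$ has mean $4^ju_j$ and is independent of $h$. By Jensen's inequality, the conditional mean of $D_j$ is at most
$$(2\sqrt\rho\,2^j+\rho\,4^j)\,u_j\le w_ju_j,$$
where we used $\sqrt\rho\,2^j\le1$ for $j<\ell$. This proves (a).

(b) The policy switches exactly when $x^{(L)}$ is nonempty for the clone's trajectory. For $j\ge1$, the remainder $x^{(j)}$ is nonempty exactly when $Z_{j-1}$ fails to cover $x^{(j-1)}$. Applying Lemma 4.2 conditionally on the earlier lists gives
$$\mathbb E\,P(x^{(j)}\text{ is nonempty})\le\min\{1,\,16\lambda k\,4^{-j}\}.\tag{2}$$
This is also true for $j=0$. By maximality of $\ell$, we have $w_j\le3\sqrt\rho\,2^j$ for all $j\le\ell$. With $B=4\sqrt{\lambda k}$, the switching event therefore has probability at most
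$$3\sqrt\rho\sum_{j\ge0}\min\{2^j,B^22^{-j}\}\le12B\sqrt\rho=48\sqrt{\lambda k\rho}$$
under $P$. Replacing $P$ by $\hat P$ adds at most $\mathbb Eh\le\sqrt\rho$. $\square$

We can now prove our main upper bound.

**Theorem 4.4.** *Let $\hat\pi$ maximize the likelihood of $\lceil m/2\rceil$ demonstrations over $\Pi$. Run Algorithm 1 on the others with $\rho=4(1+\ln N)/m$. If $\pi^E\in\Pi$ and the prior is $(\lambda,\epsilon)$-accurate, then*
$$\mathbb E\big[J(\pi^E)-J(\tilde\pi)\big]\le\epsilon\min\Big\{1,\;104\sqrt{\frac{\lambda k(1+\ln N)}{m}}\Big\}.$$

*Proof.* Let $n=\lceil m/2\rceil$. Transition probabilities cancel in likelihood ratios, so $\hat\pi$ can be found without them. For a policy at distance $h$ from the mentor, the square root of the likelihood ratio has mean $(1-h^2/2)^n$. Markov's inequality and a union bound show that the maximizer satisfies
$$\Pr[h^2>u]\le N\exp(-nu/2).\tag{3}$$
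Integrating gives $\mathbb Eh^2\le2(1+\ln N)/n\le\rho$. Algorithm 1 needs at most $m/36$ further demonstrations, which are available.

By (A1), the regret is the apprentice's excess of $f$ over the mentor plus its excess of $e$. The first has nonpositive mean by Theorem 4.3(a). The second is at most $\epsilon$ by (A3). Applying (A3) at the moment of switching also gives
$$E_{\tilde\pi}e(x)\le\hat Ee(x)+\epsilon\Pr[\text{switch}].$$
By Lemma 4.1(a) and (c), $\hat Ee(x)-Ee(x)\le2\sqrt2\,\epsilon h$. So the mean excess of $e$ is at most $52\epsilon\sqrt{\lambda k\rho}$. $\square$

The assumption $\pi^E\in\Pi$ was used only to bound $\mathbb Eh^2$. Any cloning method with a known bound $\rho$ can be substituted, giving regret at most $52\epsilon\sqrt{\lambda k\rho}$.

The theorem also protects against a useless model. By the third example in Section 3.1, a value-based prior run with constant $\lambda$ always retains the usual $O(R\sqrt{\log N/m})$ guarantee.

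### 4.3 When high confidence is required

**Theorem 4.5.** *Suppose $\pi^E\in\Pi$ and the prior is $(\lambda,\epsilon)$-accurate. For each $\delta\in(0,1)$, a variant of Algorithm 1 has regret $O\big(\epsilon\sqrt{\lambda k\log(N/\delta)/m}\big)$ with probability at least $1-\delta$.*

*Proof.* Use the same clone, and let $\rho'=4\ln(2N/\delta)/m$. By (3), $h^2\le\rho'$ except with probability $\delta/2$. Set $\rho=64\rho'$ and $b=\lceil\log_2(2/\delta)\rceil$.

At level $j$, use $r_j=4(b+\ell-j)$ independent lists of $4^j$ remainders. Regard a word as covered if at least half of these lists cover it. If $\ell\ge1$, the number of demonstrations needed is
$$\sum_{j<\ell}r_j4^j\le4b\,4^\ell\le\frac{16b}{9\rho}\le\frac m{48}.$$

Call a list $Z$ *bad* if $f(Z)>64\cdot4^ju_j$, or if it fails to cover $x^{(j)}$ with $P$-probability greater than $256\lambda k\,4^{-j}$. Given the earlier levels, Lemma 4.2 and Markov's inequality show that each list is bad with probability at most $1/32$. So the probability that at least a quarter of them are bad is at most $2^{r_j}32^{-r_j/4}=2^{-r_j/4}$. These probabilities sum to at most $\delta/2$.

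Suppose none of these failures occurs. Every covered word is then covered by a good list, so $f(y^{(j)})\le64\cdot4^ju_j$. By Lemma 4.1(b), the $j$-th difference in (1) is at most $w_ju_j$, and (1) is nonpositive. Every uncovered word is missed by more than $r_j/4$ good lists, so $P(x^{(j+1)}\text{ is nonempty})\le1024\lambda k\,4^{-j}$. The switching probability and the excess of $e$ are now bounded as before. $\square$

### 4.4 When the mentor is deterministic

For deterministic policies the square root disappears. The algorithm below votes over $\Pi$, so we make no claim about its efficiency.

**Theorem 4.6.** *Suppose the policies in $\Pi$ are deterministic, $\pi^E\in\Pi$, and the prior is $(\lambda,\epsilon)$-accurate. Some apprentice has expected regret $O(\epsilon\min\{1,\lambda k\log N/m\})$. When $\lambda k$ is bounded, this is minimax optimal.*

*Proof.* If $m<3$, use $\pi^0$. Otherwise form three groups of $n=\lfloor m/3\rfloor$ demonstrations.

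*Step 1: The clone.* Choose $t$ uniformly from $\{0,\dots,n-1\}$. Let $\mathcal V$ be the set of policies consistent with the first $t$ demonstrations. For a prefix $y$ of a trajectory, let $p(y)$ be the fraction of $\mathcal V$ inconsistent with $y$. Put
$$\rho=E\ln\frac1{1-p(x)}.$$
This is the expected decrease in $\ln|\mathcal V|$ from one more demonstration, so telescoping gives $\mathbb E\rho\le(\ln N)/n$. We now condition on $\mathcal V$. The clone plays an action chosen by the largest number of policies in $\mathcal V$.

*Step 2: Phases.* Let $\theta_i=2^{-2^i}$. The last pair of a prefix $y$ has phase $0$ if $p(y)>\theta_1$, and phase $i\ge1$ if $\theta_{i+1}<p(y)\le\theta_i$. It has no phase if $p(y)=0$. Each phase occupies a contiguous segment, and phases occur in decreasing order. At most $1+\log_2\log_2N$ phases are possible.

Couple the clone and the mentor until their first disagreement. Let $y$ be the common history followed by the clone's proposal at that moment, and let $x$ be the mentor's trajectory. Then $p(y)>0$, since $\pi^E\in\mathcal V$. Moreover
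$$1-p(x)\le\min\{p(y),1/2\},$$
because a policy consistent with $x$ is inconsistent with $y$ and voted for a losing action.

Let $A_i$ be the event that there is a disagreement and the first one is at a proposal of phase at least $i$. This event can be read from $x$, and it implies $1-p(x)\le\theta_i$. Outside $A_i$, the two trajectories have the same phase-$i$ segment. Indeed, at a first disagreement the proposal then has phase below $i$, and the mentor's pair has phase $0$. The initial segments with no phase always agree.

Let $\rho_i=P(A_i)$, and let $\nu_i$ be the probability that the mentor's phase-$i$ segment is nonempty. Summing geometric series inside the expectations gives
$$\sum_i2^i\rho_i\le2E\log_2\frac1{1-p(x)}\le3\rho,\qquad\sum_i\theta_{i+1}\nu_i\le2Ep(x)\le2\rho.\tag{4}$$

*Step 3: Budgets.* Let $\ell$ be maximal with $\sum_{j<\ell}4^j\le n$. Take disjoint batches of sizes $4^0,\dots,4^{\ell-1}$ from each of the two remaining groups. For each phase $i$, use the phase-$i$ segments of the second group to build lists $Z_{ij}$ as in Algorithm 1.

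Let $L_i$ be the first $j$ for which batch $j$ of the third group contains a trajectory in $A_i$, or $\ell$ if there is none. The apprentice switches when a proposal of phase $i$ falls outside the first $L_i$ pieces of that phase. For $j<\ell$,
$$4^j\rho_i\Pr[L_i>j]\le\Pr[L_i=j]\le4^j\rho_i.\tag{5}$$
The left inequality counts the outcomes in which batch $j$ has exactly one member in $A_i$. The right inequality is a union bound.

*Step 4: Regret.* Let $u_{ij}$ be the mentor's expected $f$-cost on remainder $j$ of phase $i$. By the coupling, the clone's excess cost on piece $j$ of phase $i$ is at most $\rho_if(Z_{ij})$, whose mean is $4^j\rho_i\,\mathbb Eu_{ij}$. Switching in another phase can only reduce the $f$-cost. Since $L_i$ is independent of the lists, the decomposition (1) bounds the mean excess in phase $i$ by
$$\sum_{j<\ell}\big(4^j\rho_i\Pr[L_i>j]-\Pr[L_i=j]\big)\,\mathbb Eu_{ij}\le0.$$

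By (2) and (5), the probability under $P$ that phase $i$ calls for a switch is at most
$$16\lambda k\Big(4^{-\ell}+\sum_{j<\ell}\min\{1,4^j\rho_i\}\min\{\nu_i,4^{-j}\}\Big).$$
We split the sum into three ranges.

- Terms with $4^j\rho_i\ge1$ total at most $2\rho_i$.
- Terms with $4^j\rho_i<\theta_{i+1}$ total at most $2\theta_{i+1}\nu_i$.
- Since $\theta_{i+1}=4^{-2^i}$, at most $2^i$ terms remain, each at most $\rho_i$.

Sum over phases using (4) and $4^{-\ell}=O(1/m)$. Passing from $P$ to $\hat P$ adds at most $\rho_0$. Averaged over $\mathcal V$, the switching probability is thus $O(\lambda k\log N/m)$. The coupling and (A3) also give $\hat Ee(x)-Ee(x)\le\epsilon\rho_0$. The upper bound follows as in Theorem 4.4.

*Lower bound.* We use the standard unseen-state construction [11]. Take $d=\min\{m,\lfloor\log_2N\rfloor\}$ initial states of probability $1/(2m)$ each, and one further state with no costs. All labels are $0$. At each of the $d$ states, the mentor takes one of two actions, chosen by a hidden fair bit, and the other action costs $\epsilon$. Each state is unseen with probability at least $1/2$. So every apprentice has average regret at least $\epsilon d/(8m)$. $\square$

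## 5 Lower Bounds and Comparisons

We now show that Theorem 4.4 is tight for every family $\mathcal C$, and then compare it with two restricted kinds of apprentice. Throughout this section, $N\ge(50m)^4$.

Each construction hides a small bias of the mentor among many irrelevant signs. Fix $K\ge1$ and $n\ge50^4m^2$, and let
$$\gamma=\min\Big\{1,\sqrt{\frac{K\ln n}{2m}}\Big\}.$$
Under $\mathbb P_0$, the data are $m$ independent uniform triples $(\tau,\xi,a)\in[K]\times\{\pm1\}^n\times\{\pm1\}$. We call $\tau$ the *type*. The law $\mathbb P_{\sigma l}$ is the same, except that when $\tau=\sigma$ we have $a=\xi_l$ with probability $(1+\gamma)/2$.

**Lemma 5.1.** *Let $\Gamma\in[-1,1]$ and $b\in\mathbb R^n$ with $\|b\|_2\le1$ be possibly randomized functions of the data. For every $\sigma$,*
$$\frac1n\sum_l\mathbb E_{\sigma l}\Gamma\ge\mathbb E_0\Gamma-\frac\gamma{50},\qquad\frac1n\sum_l\mathbb E_{\sigma l}b_l\le\frac\gamma{50}.$$

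*Proof.* The likelihood ratio $\Lambda_l$ of $\mathbb P_{\sigma l}$ to $\mathbb P_0$ is the product over the data of $1+\gamma\mathbf 1[\tau=\sigma]a\xi_l$. Hence $\mathbb E_0\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$, and
$$\mathbb E_0\Lambda_l^2=(1+\gamma^2/K)^m\le\sqrt n.$$
So $\frac1n\sum_l\Lambda_l$ has mean one and variance at most $n^{-1/2}$, and $\frac1n\mathbb E_0\|\Lambda\|_2\le n^{-1/4}$. Cauchy–Schwarz gives both inequalities with $n^{-1/4}$ in place of $\gamma/50$. Finally, $\gamma\ge m^{-1/2}\ge50n^{-1/4}$. $\square$

### 5.1 A matching lower bound

**Theorem 5.2.** *Fix any family $\mathcal C$, horizon $H$, $\epsilon>0$, $\lambda\ge2$, and $N\ge(50m)^4$. For every apprentice there is an instance with $\pi^E\in\Pi$, $|\Pi|\le N$, and a $(\lambda,\epsilon)$-accurate prior with family $\mathcal C$, on which the expected regret is at least*
$$\frac{\epsilon}{100}\min\Big\{1,\sqrt{\frac{\lambda k\ln N}{m}}\Big\}.$$
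*This holds even if the apprentice knows $\epsilon$ and the true transitions.*

*Proof.* Replacing $k$ and $\lambda$ by their minima with $m$ does not change the claimed bound, so assume $k,\lambda\le m$.

*Types.* Take an irredundant list $z_1,\dots,z_k$, padded with zeros to length $H$, and scale so that $c_i(z_i)=1$. The rows of $(c_i(z_j))_{ij}$ sum to less than $2$. Hence the set $I$ of indices whose columns sum to at most $4$ has size at least $k/2$.

Make $\lambda$ types for each index in $I$, each inheriting that index's word and cost function. The number $K$ of types satisfies $\lambda k/2\le K\le\lambda k$. The matrix $A_{\sigma\tau}=c_\sigma(z_\tau)$ has unit diagonal and entries at most $1$. Its row sums are at most $2\lambda$ and its column sums at most $4\lambda$. Let $n=\lfloor N/K\rfloor$, so that $n\ge50^4m^2$ and $n\ge\sqrt N$.

*Environment.* The initial state is a uniform pair $(\tau,\xi)$. The actions are $+1$, $-1$ and the default. At time $t$, actions $\pm1$ are labeled with the $t$-th letter of $z_\tau$, and the next state remembers $\tau$, $\xi$ and the first action. The default action has $e=\epsilon$, and leads to a sink where all labels and costs are zero. Elsewhere $e=0$.

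There is one instance for each of the $Kn\le N$ pairs $(\sigma,l)$. Its mentor chooses the first action as in $\mathbb P_{\sigma l}$ and then always plays $+1$. Its cost is $f=\beta c_\sigma$ with $\beta=\epsilon K/(5\lambda)$, multiplied by $\lambda$ in episodes of type $\sigma$ whose first action is $-\xi_l$. The reward is $-f-e$, so the prior is $(\lambda,\epsilon)$-accurate. No episode costs more than $\epsilon(1+K/5)$.

*Regret of a fixed policy.* Let $q_\tau$ be the policy's probability of ever taking the default action on type $\tau$, and let $\bar q$ be the average over types. Let $v_\tau(\xi)$ be the mean, given $(\tau,\xi)$, of the first action times the indicator of never defaulting. Put $b_{\tau l}=E_\xi[\xi_lv_\tau(\xi)]$. Bessel's inequality gives $\sum_lb_{\tau l}^2\le1$.

On type $\sigma$, the policy starts with $-\xi_l$ and never defaults with probability $(1-q_\sigma-b_{\sigma l})/2$. Its expected cost is therefore at least
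$$\epsilon\bar q+\frac{\beta}{K}\Big[\sum_\tau A_{\sigma\tau}(1-q_\tau)+(\lambda-1)\frac{1-q_\sigma-b_{\sigma l}}2\Big].$$
The mentor's cost equals this expression with $q=0$ and $b_{\sigma l}=\gamma$. So the regret is at least
$$\epsilon\Gamma_\sigma+\frac{\epsilon(\lambda-1)}{10\lambda}(\gamma-b_{\sigma l}),\qquad\text{where}\quad\Gamma_\sigma=\bar q-\frac1{5\lambda}\Big(\frac{\lambda-1}2q_\sigma+\sum_\tau A_{\sigma\tau}q_\tau\Big).$$
The row sums give $|\Gamma_\sigma|\le1$. The column sums give $\frac1K\sum_\sigma\Gamma_\sigma\ge\bar q-\frac9{10}\bar q\ge0$.

*Averaging.* Apply Lemma 5.1 for each $\sigma$. The regret averaged over instances is at least
$$-\frac{\epsilon\gamma}{50}+\frac\epsilon{20}\cdot\frac{49\gamma}{50}=0.029\,\epsilon\gamma.$$
Since $\gamma^2\ge\min\{1,\lambda k\ln N/(8m)\}$, the theorem follows. $\square$

For the value-based and ordinal priors, the labels in our constructions do come from a modeling MDP. The MDP with reward $-\phi$ has gaps $\phi$, whatever its transitions.

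### 5.2 Comparison to policy-based priors

The Dirichlet baseline in [12] uses only the model's optimal actions. The next theorem applies to every method that does so.

**Theorem 5.3.** *Let $\pi^E\in\Pi$, $N\ge(50m)^4$, and let returns have range $R\ge2\epsilon$. Suppose the modeling MDP predicts the value of every policy to within $\epsilon$, but the apprentice is told only its optimal actions, together with $\epsilon$ and $R$. The minimax expected regret is*
$$\Theta\big(\min\{\epsilon,\sqrt{\epsilon R\log N/m}\}\big).$$

*Proof.* For the lower bound, use the preceding construction with $\lambda=2$ and $k=\min\{m,\lfloor R/\epsilon\rfloor\}$. Let $z_j$ be the single letter $j$, and let $c_i(j)$ be $1$ if $i=j$ and $1/k$ otherwise. Costs are at most $\epsilon(1+2k/5)\le R$. Give the modeling MDP the true transitions and reward $-f$. It is within $\epsilon$ of the truth, and its optimal actions are the same in every instance. So they reveal nothing, and the regret is at least $\frac1{100}\min\{\epsilon,\sqrt{\epsilon R\ln N/m}\}$.

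For the upper bound, take $\hat\pi$ and $\rho$ as in Theorem 4.4. Let $\Delta=Eg^*(x)$ and $\hat\Delta=\hat Eg^*(x)$. Lemma 4.1(a) and (c) give $\sqrt{\hat\Delta}\le\sqrt\Delta+h\sqrt{2R}$. Hence, for $p\in(0,1]$,
$$(1-p)\hat\Delta\le\Delta+2Rh^2/p.$$
With probability $p$, follow the model's optimal policy, which is $2\epsilon$-optimal. Otherwise follow the clone. The expected regret is at most $2p\epsilon+2R\rho/p$, and at most $2\epsilon$ when $p=1$. Choose $p=\min\{1,\sqrt{R\rho/\epsilon}\}$. $\square$

On these same hard instances, the value-based prior is $(1,\epsilon)$-accurate. So Algorithm 1 achieves $O(\epsilon\sqrt{\log N/m})$ once it is given the model's gaps. Taking $\epsilon=R/2$ also proves the lower bound in the first row of the table in Section 1.

### 5.3 Comparison to Markov apprentices

Algorithm 1 remembers how much of its budget it has spent. The estimator of [12] returns a Markov policy. When transitions are unknown, this restriction has a price, however well the posterior is optimized.

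**Theorem 5.4.** *Let $H\ge2$ and $N\ge(50m)^4$. Consider any apprentice that does not know the true transitions and returns a Markov policy. There is an instance with a Markov mentor in $\Pi$ and a $(2,\epsilon)$-accurate value-based prior on which its expected regret is at least*
$$\frac\epsilon{30}\min\Big\{1,\sqrt{\frac{H\ln N}m}\Big\}.$$

*Proof.* Let $K=\min\{H,m\}$ and $n=N$. For a large integer $U$, choose a hidden function $F:[U]\to[K]$ and an index $l\in[n]$ uniformly at random.

The initial state is $(u,\xi,F(u))$, with $u$ and $\xi$ uniform. Its last coordinate is the type. The first action $a\in\{\pm1\}$ has label $0$ and no cost. If $F(u)=1$, set $a'=a$. Otherwise let $a'$ be a fresh uniform sign. At times $t=2,\dots,K$, the state consists of $(t,u,\xi,a')$ and a flag, which is raised exactly when $F(u)\in\{1,t\}$. At a flagged state:

- action $+1$ has label $1$ and $f=\epsilon/5$, doubled if $F(u)=1$ and $a'\ne\xi_l$;
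- action $-1$ is the default, and has $e=\epsilon$ if $F(u)=t$.

All other labels and costs are zero, and the reward is $-f-e$. The cost $e$ is paid at most once, so the prior is $(2,\epsilon)$-accurate. The mentor chooses its first action as in $\mathbb P_{1l}$ and then plays $+1$. It reads the type from the initial state, so there are only $N$ possible mentors.

Fix a Markov policy and a value of $u$. Let $q_t$ be its probability of defaulting at a flagged state at time $t$, averaged over uniform $(\xi,a')$. Let $b_l$ be the mean of $a\xi_l$ when the displayed type is $1$. Again $\|b\|_2\le1$.

If $F(u)=t\ge2$, the regret given $u$ is $\frac45\epsilon q_t$. If $F(u)=1$, the law of $(\xi,a')$ is at most twice the uniform law, and each default saves at most $2\epsilon/5$. The regret is then at least
$$\frac{(K-1)\epsilon}{10}(\gamma-b_l)-\frac{4\epsilon}5\sum_{t=2}^Kq_t.$$
When we average over a uniform $F(u)$, the terms in $q_t$ cancel, leaving at least $\frac{K-1}{10K}\epsilon(\gamma-b_l)$.

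Now condition on the values of $u$ in the demonstrations and the test episode being distinct. The test type is then uniform and independent of the data and of $l$. The data can be simulated from $m$ triples with law $\mathbb P_{1l}$, without knowing $l$. By Lemma 5.1, the conditional average regret is at least $0.049\,\epsilon\gamma$.

As $U\to\infty$, the probability of the conditioning event tends to one, while costs stay bounded. Since $\gamma\ge2^{-1/2}\min\{1,\sqrt{H\ln N/m}\}$ and $0.049/\sqrt2>1/30$, some instance has the stated regret. $\square$

## 6 Summary and Future Work

We have shown that a rough model can lower the stakes of imitation learning from the range of the rewards to the model's additive error. For a mentor in a known finite class, the regret is governed by the dimension of the prior, with a matching lower bound when $\lambda\ge2$ and $N\ge(50m)^4$. This gives a precise form to the argument of [12] that a model's values say more than its optimal policy. Most of the benefit comes from knowing which mistakes are worse than which.

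Several questions remain. First, our lower bounds for stochastic mentors use large policy classes and state spaces, and smaller problems may admit better rates. Second, for deterministic mentors we have not determined the optimal dependence on $\lambda k$. Finally, Definition 3.1 requires the model to be roughly right from every state. It would be useful to know how much can be saved by a model that is right only where the mentor goes.
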